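# The hybrid steepest descent method with the modified Polyak step-size: a sharp threshold for exact convergence under an active constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient projection algorithm and the hybrid steepest descent method with the modified Polyak step-size, whose target is the best value found so far minus a fixed $\delta>0$. Classical results guarantee only an error of order $\delta$. Let the objective be convex on a Hilbert space, with $L$-Lipschitz gradient and modulus of strong convexity $qL$, $0\le q<1$. Suppose that constrained minimizers exist and that the gradient has norm $G>0$ there. We prove that the error is zero if $\delta<c(q)G^2/L$, where $c(q)=3/(2(1-\sqrt q+q))$ for $q\le1/4$ and $c(q)=2$ otherwise. Gradient projection then converges weakly, with values converging at the rate $o(1/n)$, and linearly if $q>0$. The hybrid method converges strongly to a common solution of the minimization problem and of equilibrium, fixed point and null point problems, when one exists. The constant is best possible for the hybrid method over all admissible parameters, and for gradient projection started with a previously known value. For these two methods and $q=0$, we find the exact worst-case error for every $\delta$.

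**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** hybrid steepest descent method; gradient projection algorithm; Polyak step-size; equilibrium problem; variational inequality

## 1 Introduction

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $P_K$ be the metric projection onto $K$. For $0\le\sigma<L$, let $\mathcal F_{\sigma,L}$ be the class of differentiable functions $f:H\to\mathbb R$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\sigma2\|\cdot\|^2$ is convex. For such a function, consider the problem
$$\min_{x\in K}f(x),\tag{1.1}$$
with optimal value $f^*$ and solution set $\Theta\neq\emptyset$. The gradient projection algorithm is
$$x_{n+1}=P_K\big(x_n-\lambda_n\nabla f(x_n)\big),\qquad x_1\in K.\tag{1.2}$$

Polyak [1] proposed the step-size $\lambda_n=(f(x_n)-f^*)/\|\nabla f(x_n)\|^2$. Since $f^*$ is seldom known, it is often replaced by the record value minus a constant $\delta>0$. If the gradient is evaluated at the points $w_n\in K$, this *modified Polyak rule* reads
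$$\lambda_n=\frac{f(w_n)-m_n+\delta}{\|\nabla f(w_n)\|^2},\qquad m_n=\min\{m_0,f(w_1),\dots,f(w_n)\}.\tag{1.3}$$
In (1.2), $w_n=x_n$. The usual rule has $m_0=+\infty$. We allow any $m_0\ge f^*$, for instance a value from an earlier run. The choice $m_0=f^*$ gives Polyak's rule with the optimal value underestimated by $\delta$.

For rules of this type with bounded subgradients, Nedić and Bertsekas [2] proved that $\lim m_n\le f^*+\delta$. The classical argument for an underestimated target [1, 3] lowers the error to $\delta/2$. Exact convergence is usually obtained by reducing $\delta$ to zero, as in Goffin and Kiwiel [4].

For unconstrained smooth problems, Hazan and Kakade [5] obtained rates with the exact target, and Orabona and D'Orazio [6] obtained nonconvergence results with an inexact one. Indeed, if $K=H$, the step has length at least $\delta/\|\nabla f(x_n)\|$, which blows up near a minimizer. The closest work in spirit that we know is that of Lee [7], who showed in a piecewise linear setting that the projection can compensate for an inexact Polyak target.

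To select a particular solution, Yamada [8] introduced the hybrid steepest descent method $x_{n+1}=(I-\alpha_n\mu A)Sx_n$, with $S$ nonexpansive and $A$ Lipschitz and strongly monotone. Yamada and Ogura [9] extended it to certain quasi-nonexpansive mappings, including subgradient projections onto nonempty level sets. Osilike, Ofoedu and Attah [10] studied the scheme
$$x_{n+1}=(I-\alpha_n\mu A)(I-\varepsilon B)T_nT_{r_n}F_{r_n}x_n .$$
Here $F_r$ and $T_r$ are the resolvents of a bifunction and of a continuous pseudocontraction, $B$ is inverse strongly monotone, and $T_n$ is a nonexpansive relaxation of $P_K(I-\lambda_n\nabla f)$. They list the modified Polyak rule among the step-size rules for (1.2), but their theorem concerns steps in $(0,2/L)$ with summable variation.

This suggests a question. *Can the modified Polyak rule, with $\delta$ kept fixed, drive such a scheme to an exact solution, and for which $\delta$?* The steps (1.3) need not lie in $(0,2/L)$, and the target eventually lies below $f^*$, so the results of [9, 10] do not apply.

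In this paper we answer the question for the scheme
$$\begin{cases}z_n=F_{r_n}x_n,\qquad w_n=T_{r_n}z_n,\\ v_n=P_K\big(w_n-\lambda_n\nabla f(w_n)\big),\\ x_{n+1}=(I-\alpha_n\mu A)(I-\varepsilon B)v_n,\end{cases}\tag{1.4}$$
with $x_1\in H$ and $\lambda_n$ given by (1.3). The gradient of $f$ is constant on $\Theta$. We assume that its norm $G$ there is positive, which means that the constraint is active. Put $q=\sigma/L$ and
$$\delta^*=c(q)\frac{G^2}{L},\qquad c(q)=\begin{cases}\dfrac{3}{2(1-\sqrt q+q)},&0\le q\le\frac14,\\[2mm] 2,&\frac14\le q<1.\end{cases}\tag{1.5}$$
Thus $c(q)$ increases from $3/2$ to $2$, and it reaches $2$ at the condition number $L/\sigma=4$.

We prove that (1.2) and (1.4) converge to exact solutions for $\delta<\delta^*$, the latter provided that a common solution exists. For every $\delta>\delta^*$, both (1.4) and (1.2) with $m_0=f^*$ can fail. We also bound the error for every $\delta$, and show that the bound is exact for $\sigma=0$. One consequence is that an underestimated target can be better than the true one: it gives linear convergence on strongly convex problems where Polyak's exact rule is sublinear (Remark 3.9).

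## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Lemma 2.1** (Taylor, Hendrickx and Glineur [11]) *Let $f\in\mathcal F_{\sigma,L}$, $q=\sigma/L$, $f_i=f(x_i)$ and $g_i=\nabla f(x_i)$. Then*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2}{2L}+\frac{\sigma}{2(1-q)}\Big\|x_i-x_j-\frac{g_i-g_j}{L}\Big\|^2.\tag{2.1}$$
*Conversely, finitely many triples $(x_i,g_i,f_i)$ in a Euclidean space that satisfy (2.1) for all $i,j$ are interpolated by a function in $\mathcal F_{\sigma,L}$.*

Inequality (2.1) holds in every Hilbert space, since it is the standard inequality for smooth convex functions applied to $f-\frac\sigma2\|\cdot\|^2$. For $p\in\Theta$ and $x\in K$ we have $\langle\nabla f(p),x-p\rangle\ge0$, so
$$\|\nabla f(x)-\nabla f(p)\|^2\le2L\big(f(x)-f^*\big).\tag{2.2}$$
In particular, $\nabla f$ is constant on $\Theta$. If $G>0$, then $\nabla f$ has no zero in $K$, and (1.3) is well defined.

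For a bifunction $F:K\times K\to\mathbb R$, let $EP(F)=\{x\in K:F(x,y)\ge0\ \forall y\in K\}$. We use the following conditions for all $x,y,z\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([12, 13]) *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $z=F_rx\in K$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in K$. Moreover, $F_r=(I+r\mathcal M)^{-1}$ for a maximal monotone operator $\mathcal M$, independent of $r$, whose zero set is $EP(F)$.*

If $T:K\to K$ is continuous and pseudocontractive (that is, $I-T$ is monotone), Lemma 2.2 applies to the bifunction $\langle x-Tx,y-x\rangle$. Its equilibria are the fixed points of $T$, and its resolvent is the mapping $T_r$ used in [10].

**Lemma 2.3** (Yamada [8]) *Let $A:H\to H$ be $k$-Lipschitz and $\eta$-strongly monotone, and let $0<\mu<2\eta/k^2$. There is $\tau\in(0,1]$ such that $I-\alpha\mu A$ is $(1-\alpha\tau)$-Lipschitz for every $\alpha\in(0,1)$.*

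**Lemma 2.4** (Saejung and Yotkaew [14]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Suppose that $\limsup b_{n_j}\le0$ for every subsequence with $\liminf(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

The last lemma is standard.

**Lemma 2.5** *Let $p\in\Theta$, $x\in K$, $\lambda>0$ and $x^+=P_K(x-\lambda\nabla f(x))$. Then*
$$f(x^+)-f^*\le\frac{\|x-p\|^2-\|x^+-p\|^2}{2\lambda}+\frac L2\|x^+-x\|^2 .$$

*Proof* Smoothness and convexity give $f(x^+)\le f^*+\langle\nabla f(x),x^+-p\rangle+\frac L2\|x^+-x\|^2$. The characterization of $P_K$ gives
$$2\lambda\langle\nabla f(x),x^+-p\rangle\le2\langle x-x^+,x^+-p\rangle\le\|x-p\|^2-\|x^+-p\|^2.\qquad\square$$

## 3 Main result

**Remark 3.1** Throughout this section, $f\in\mathcal F_{\sigma,L}$, $\Theta\ne\emptyset$, $G>0$, $\delta>0$ and $m_0\in[f^*,+\infty]$. The step-sizes are given by (1.3) and $\delta^*$ by (1.5). For $x\in K$ we put
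$$\Gamma(x)=\max\Big\{f(x)-f^*+\delta^*,\ 2\big(f(x)-f^*\big)+\frac{G^2}{L}\Big\}.$$
For the scheme (1.4) we also assume the following.

(i) $F$ satisfies (A1)–(A4), and $T:K\to K$ is a continuous pseudocontraction.

(ii) $B:H\to H$ satisfies $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y\in H$, and $0<\varepsilon<2\gamma$.

(iii) $A$ and $\mu$ are as in Lemma 2.3.

(iv) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$.

(v) $\Omega=\Theta\cap EP(F)\cap\operatorname{Fix}(T)\cap B^{-1}(0)\ne\emptyset$.

The set $\Omega$ is closed and convex, so there is a unique $x^\dagger\in\Omega$ with
$$\langle Ax^\dagger,z-x^\dagger\rangle\ge0,\qquad\forall z\in\Omega.\tag{3.1}$$

The usual analysis of Polyak steps uses only the nonexpansiveness of $P_K$. We use in addition that $K$ lies in the half-space which supports it at a minimizer. The next lemma is the main step.

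**Lemma 3.2** *Let $p\in\Theta$, $H_p=\{z:\langle\nabla f(p),z-p\rangle\ge0\}$ and $x\in K\setminus\Theta$. Put $\bar\rho=\Gamma(x)/\|\nabla f(x)\|^2$. Then*
$$\big\|P_{H_p}\big(x-\bar\rho\nabla f(x)\big)-p\big\|\le\|x-p\|.$$

*Proof* Replacing $f$ by $z\mapsto(L/G^2)\big(f(p+Gz/L)-f^*\big)$, we may assume that $p=0$, $f^*=0$ and $L=G=1$. Decreasing $\sigma$ if necessary, we may also assume that $q\le1/4$. Write
$$e=\nabla f(0),\quad g=\nabla f(x),\quad u=g-e,\quad t=\langle u,x\rangle,\quad \xi=\langle e,x\rangle\ge0,$$
and
$$D=\frac{\|u\|^2}2+\frac{q\|x-u\|^2}{2(1-q)}=\frac{\|u\|^2+q\|x\|^2-2qt}{2(1-q)} .$$
By (2.1), applied to $x$ and $0$ in both orders,
$$\xi+D\le f(x)\le\xi+t-D,\qquad\text{and hence}\qquad\|u\|^2\le2D\le t.\tag{3.2}$$

Suppose that the conclusion fails. Since $\langle g,x\rangle\ge f(x)>0$, we have $\|P_{H_p}(x-\rho g)\|<\|x\|$ for small $\rho>0$. By continuity, there is $\rho\in(0,\bar\rho)$ such that $\bar x=P_{H_p}(x-\rho g)$ satisfies $\|\bar x\|=\|x\|$. We shall show that $\rho\|g\|^2\ge\Gamma(x)$, which contradicts $\rho<\bar\rho$.

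We have $\bar x=x-\rho g+\nu e$, with $\nu\ge0$, $\langle\bar x,e\rangle\ge0$ and $\nu\langle\bar x,e\rangle=0$. Put
$$s=\frac2\rho,\qquad\omega=1-\frac\nu\rho,\qquad E=\frac2s(1-\omega)^2 .$$
Expanding $\|x-\rho g\|^2=\|x\|^2+\nu^2$ gives
$$\rho\|g\|^2=2(\xi+t)+E.\tag{3.3}$$
Next,
$$x-\rho u=\bar x+\rho\omega e.\tag{3.4}$$
Here $\omega\langle\bar x,e\rangle\ge0$, because either $\nu=0$ and $\omega=1$, or $\langle\bar x,e\rangle=0$. Taking squared norms in (3.4) therefore gives
$$\|u\|^2\ge st+\omega^2.\tag{3.5}$$

We claim that $t>0$. Otherwise $u=0$ by (3.2), and $\omega=0$ by (3.5). Then $\nu>0$ and $x=\bar x$, so $\xi=0$, and (3.2) gives $f(x)\le0$. This is a contradiction. It now follows from (3.2) and (3.5) that $s\le1$ and $(1-s)t\ge\omega^2$.

*First bound.* By (3.5), $(1-s)\|u\|^2\ge s\omega^2+(1-s)\omega^2=\omega^2$. The Cauchy–Schwarz inequality yields
$$1=\big(\omega+(1-\omega)\big)^2\le\Big(1-s+\frac s2\Big)\big(\|u\|^2+E\big)\le\|u\|^2+E .$$
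Together with (3.2) and (3.3), this gives
$$\rho\|g\|^2\ge2f(x)+2D+E\ge2f(x)+1 .$$

*Second bound.* By (3.2) and (3.3), $\rho\|g\|^2-f(x)\ge t+D+E$. It remains to prove that
$$t+D+E\ge c(q).\tag{3.6}$$
If $\omega<0$, then $E>2\ge c(q)$. Suppose that $\omega\ge0$. The inner product of (3.4) with $x$ gives
$$\|x\|^2-\rho t=\langle\bar x,x\rangle+\rho\omega\xi\ge-\|x\|^2,$$
that is, $\|x\|^2\ge t/s$. Put $\beta=1+q-s-q/s$. Substituting this estimate and (3.5) in the definition of $D$, we obtain
$$D\ge\frac t2-\frac{\beta t-\omega^2}{2(1-q)}.\tag{3.7}$$
Since $2D\le t$, it follows that $\beta t\ge\omega^2$, and in particular $\beta\ge0$. Also $\beta\le(1-\sqrt q)^2\le1-q$. Hence (3.7) gives
$$\beta(t+D)\ge\tfrac32\beta t-\tfrac12(\beta t-\omega^2)\ge\tfrac32\omega^2 .$$
By the Cauchy–Schwarz inequality again,
$$1=\big(\omega+(1-\omega)\big)^2\le\Big(\frac{2\beta}3+\frac s2\Big)(t+D+E).$$
Finally, the arithmetic–geometric mean inequality gives
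$$\frac{2\beta}3+\frac s2=\frac23(1+q)-\frac s6-\frac{2q}{3s}\le\frac23\big(1-\sqrt q+q\big)=\frac1{c(q)} .$$
This proves (3.6). The two bounds together give $\rho\|g\|^2\ge\Gamma(x)$. $\square$

**Lemma 3.3** *Let $x\in K$, $\theta\in(0,1)$ and $0<\lambda\|\nabla f(x)\|^2\le\theta\,\Gamma(x)$. Then $x^+=P_K(x-\lambda\nabla f(x))$ satisfies*
$$\|x^+-p\|^2\le\|x-p\|^2-(1-\theta)\|x^+-x\|^2,\qquad\forall p\in\Theta.\tag{3.8}$$

*Proof* If $x\in\Theta$, then $x^+=x$. Otherwise, translate so that $p=0$. Put $g=\nabla f(x)$, $\bar x=P_{H_p}(x-\bar\rho g)$ and $\vartheta=\lambda/\bar\rho\le\theta$. The point $y=(1-\vartheta)x+\vartheta\bar x$ has the form $x-\lambda g+\nu\nabla f(p)$ with $\nu\ge0$. Therefore
$$\langle y-x^+,x^+\rangle=\langle x-\lambda g-x^+,x^+\rangle+\nu\langle\nabla f(p),x^+\rangle\ge0 .$$
Using this and Lemma 3.2, we get
$$\|x^+\|^2+\|y-x^+\|^2\le\|y\|^2\le\|x\|^2-\vartheta(1-\vartheta)\|x-\bar x\|^2 .$$
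Since $x-x^+=\vartheta(x-\bar x)+(y-x^+)$, convexity of $\|\cdot\|^2$ gives
$$(1-\vartheta)\|x-x^+\|^2\le\vartheta(1-\vartheta)\|x-\bar x\|^2+\|y-x^+\|^2 .$$
The last two inequalities imply (3.8). $\square$

**Lemma 3.4** *In (1.2) or (1.4), suppose that $m_n-f^*\ge M\ge0$ for all $n\geq1$. If $\delta-M<\delta^*$ or $\delta-2M<G^2/L$, then there is $\theta\in(0,1)$ such that*
$$\lambda_n\|\nabla f(w_n)\|^2\le\theta\,\Gamma(w_n),\qquad\forall n\ge1.\tag{3.9}$$
*If $\delta<\delta^*$, one may take $\theta=(\delta^*+\delta)/(2\delta^*)$.*

*Proof* Let $\varphi=f(w_n)-f^*\ge M$. The left side of (3.9) is at most $\varphi-M+\delta$.

In the first case, put $\delta'=\max\{\delta-M,0\}$. We have $\Gamma(w_n)\ge\max\{\varphi+\delta^*,2\varphi\}$, and the quotient $(\varphi+\delta')/\max\{\varphi+\delta^*,2\varphi\}$ is largest at $\varphi=\delta^*$. Thus $\theta=(\delta^*+\delta')/(2\delta^*)$ works. Taking $M=0$ gives the last assertion.

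In the second case, take $\theta=\max\{\frac12,\ \delta/(2M+G^2/L)\}$. Then
$$(\varphi-M)+\delta\le2\theta(\varphi-M)+\theta(2M+G^2/L)\le\theta\,\Gamma(w_n).\qquad\square$$

**Theorem 3.5** *Under the conditions of Remark 3.1, let $\delta<\delta^*$ and let $\{x_n\}$ be generated by (1.2). Put*
$$R=\operatorname{dist}(x_1,\Theta),\qquad C=\frac{(G+LR)^2}{2\delta}+\frac{L\delta^*}{\delta^*-\delta}.$$
*Then $\{x_n\}$ converges weakly to a point of $\Theta$,*
$$\sum_{n\ge2}\big(f(x_n)-f^*\big)\le CR^2,\qquad\text{and}\qquad f(x_n)-f^*=o(1/n).$$
*If $\sigma>0$ and $\Theta=\{p\}$, then $\|x_{n+1}-p\|^2\le(1+\sigma/(2C))^{-1}\|x_n-p\|^2$ for all $n$.*

*Proof* By Lemmas 3.3 and 3.4, $\|x_n-p\|$ is nonincreasing for every $p\in\Theta$. Taking $p=P_\Theta x_1$, we get $\|\nabla f(x_n)\|\le G+LR$, and hence $\lambda_n\ge\delta/(G+LR)^2$. Lemma 2.5 and (3.8) now give
$$f(x_{n+1})-f^*\le C\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big).\tag{3.10}$$
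Summation proves the bound on the series. In particular $f(x_n)\to f^*$, so every weak cluster point lies in $\Theta$. Weak convergence follows from Opial's lemma.

By (2.2), $\nabla f(x_n)\to\nabla f(p)$. Since $m_n\to f^*$, we have $\lambda_n\to\delta/G^2<2/L$. The descent inequality
$$f(x_{n+1})\le f(x_n)-\Big(\frac1{\lambda_n}-\frac L2\Big)\|x_{n+1}-x_n\|^2$$
then shows that $f(x_n)-f^*$ is eventually nonincreasing. Being summable, it is $o(1/n)$.

If $\sigma>0$, the left side of (3.10) is at least $\frac\sigma2\|x_{n+1}-p\|^2$, which gives the last assertion. $\square$

**Theorem 3.6** *Under the conditions of Remark 3.1, let $\delta<\delta^*$. Then the sequence $\{x_n\}$ generated by (1.4) converges strongly to the solution $x^\dagger$ of (3.1).*

*Proof* Take $\theta$ from Lemma 3.4. Put $y_n=(I-\varepsilon B)v_n$, $a_n=\|x_n-x^\dagger\|^2$ and
$$E_n=\|x_n-z_n\|^2+\|z_n-w_n\|^2+(1-\theta)\|w_n-v_n\|^2+\varepsilon(2\gamma-\varepsilon)\|Bv_n\|^2 .$$
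Firm nonexpansiveness of the resolvents, Lemma 3.3 and condition (ii) give
$$\|y_n-x^\dagger\|^2\le a_n-E_n .$$
By Lemma 2.3,
$$\|x_{n+1}-x^\dagger\|\le(1-\alpha_n\tau)\|x_n-x^\dagger\|+\alpha_n\mu\|Ax^\dagger\| .$$
Hence $\{x_n\}$, $\{z_n\}$, $\{w_n\}$, $\{v_n\}$ and $\{y_n\}$ are bounded, and (1.3) shows that $\inf\lambda_n>0$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$a_{n+1}\le(1-\alpha_n\tau)(a_n-E_n)+\alpha_n\tau b_n,\qquad b_n=\frac{2\mu}\tau\langle Ax^\dagger,x^\dagger-x_{n+1}\rangle.\tag{3.11}$$

Let $\{n_j\}$ satisfy $\liminf(a_{n_j+1}-a_{n_j})\ge0$. Since $\alpha_n\to0$ and $\{b_n\}$ is bounded, (3.11) implies that $E_{n_j}\to0$. Along this subsequence, all differences between $x_n,z_n,w_n,v_n,y_n$ and $x_{n+1}$ therefore tend to zero.

Let $z$ be a weak cluster point of $\{x_{n_j}\}$. Along $\{n_j\}$, the vectors $(x_n-z_n)/r_n$, $(z_n-w_n)/r_n$ and $Bv_n$ tend strongly to zero. The graph of a maximal monotone operator is sequentially weakly–strongly closed, so Lemma 2.2 gives $z\in EP(F)\cap\operatorname{Fix}(T)\cap B^{-1}(0)$. By Lemma 2.5 and $\inf\lambda_n>0$, we have $f(v_{n_j})\to f^*$. Hence $z\in\Theta$.

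Thus every such $z$ lies in $\Omega$, and (3.1) gives $\limsup b_{n_j}\le0$. Lemma 2.4 shows that $a_n\to0$. $\square$

**Theorem 3.7** *Under the conditions of Remark 3.1, for every $\delta>0$, both (1.2) and (1.4) satisfy*
$$\lim_{n\to\infty}m_n-f^*\le h(\delta):=\max\Big\{0,\ \min\Big\{\delta-\delta^*,\ \frac12\Big(\delta-\frac{G^2}L\Big)\Big\}\Big\}.$$

*Proof* Suppose that $M=\lim m_n-f^*>h(\delta)$. Then Lemma 3.4 applies, and (3.9) holds for some $\theta<1$.

For (1.2), inequality (3.10) follows as before, with $C=(G+LR)^2/(2\delta)+L/(2(1-\theta))$. For (1.4), the proof of Theorem 3.6 used $\delta<\delta^*$ only through (3.9), so $x_n\to x^\dagger$ and $w_n\to x^\dagger$. In both cases $f(w_n)\to f^*$, which contradicts $M>0$. $\square$

For $\sigma=0$, the bound is
$$h(\delta)=\begin{cases}0,&\delta\le\frac{3G^2}{2L},\\[1mm] \delta-\frac{3G^2}{2L},&\frac{3G^2}{2L}\le\delta\le\frac{2G^2}L,\\[1mm] \frac\delta2-\frac{G^2}{2L},&\delta\ge\frac{2G^2}L.\end{cases}$$
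We now show that this function and the threshold $\delta^*$ cannot be improved. We construct cycles by interpolation, in the manner of Goujaud, Dieuleveut and Taylor [15].

**Theorem 3.8** *Fix $0\le\sigma<L$ and $G>0$. Suppose that either*

(a) *$\delta>\delta^*$ and $M=0$, or*

(b) *$\sigma=0$ and $0\le M<h(\delta)$.*

*Then there are $f\in\mathcal F_{\sigma,L}$ on $\mathbb R^2$ and a segment $K$, with $\|\nabla f\|=G$ on $\Theta$, such that*
$$m_n=f^*+M\quad(n\ge1),\qquad\inf_{n\ge2}f(x_n)>f^*+M\tag{3.12}$$
*for each of the following methods:*

(I) *the scheme (1.2) with $m_0=f^*+M$, for all $x_1$ in a nonempty relatively open subset of $K$;*

(II) *the scheme (1.4) with $m_0=+\infty$, $F=0$, $T=I$, $B=0$, and suitable $x_1$, $A$, $\mu$ and $\{\alpha_n\}$ satisfying Remark 3.1.*

*Moreover, for every $\delta>2G^2/L$ there are such $f$ and $K$ for which (1.2) with $m_0=+\infty$ has a cycle outside $\Theta$. If $\sigma=0$, the error on this cycle can be made arbitrarily close to $h(\delta)$.*

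*Proof* By scaling, assume that $L=G=1$. Choose $s\in(0,1]$, $t>0$ and $\omega\in[0,1]$ such that $\beta t\ge\omega^2$, where $\beta=1+q-s-q/s$. Put
$$Y=\sqrt{t/s},\qquad\varphi=\frac t2+\frac{\beta t-\omega^2}{2(1-q)},\qquad K=\{0\}\times[-Y,Y].$$
We prescribe
$$f(0,0)=0,\quad\nabla f(0,0)=(1,0),\quad f(0,\pm Y)=\varphi,\quad\nabla f(0,\pm Y)=(1-\omega,\pm sY).$$

For the origin and an endpoint, the right side of (2.1) equals $t-\varphi$. The two left sides are $\varphi$ and $t-\varphi$, and $\varphi\ge t-\varphi$. For the two endpoints, the left side is $2t$ and the right side is $2t(1-\beta/(1-q))\le2t$. By Lemma 2.1, the data come from some $f\in\mathcal F_{\sigma,L}$. Since $\nabla f(0,0)$ is normal to $K$, we have $(0,0)\in\Theta$, $f^*=0$ and $G=1$.

With record value $M$, the step-size at an endpoint is
$$\lambda=\frac{\varphi-M+\delta}{(1-\omega)^2+st}.$$
The second coordinate of the gradient step passes strictly beyond the opposite endpoint if $\lambda s>2$, that is, if
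$$\varphi-M+\delta>2t+\frac2s(1-\omega)^2.\tag{3.13}$$
We claim that the parameters can be chosen so that (3.13) holds and $\varphi>M$.

In case (a), let $q<s<1$, so that $\beta=(1-s)(s-q)/s>0$. Put
$$c_s=\Big(\frac{2\beta}3+\frac s2\Big)^{-1},\qquad\omega=\frac{2\beta}3c_s,\qquad t=\frac{\omega^2}\beta .$$
Then $\varphi=t/2>0$, and (3.13) reduces to $\delta>c_s$. As $s$ tends to $\min\{2\sqrt q,1\}$ within $(q,1)$, $c_s$ tends to $c(q)$. A suitable $s$ therefore exists.

In case (b), the inequality $M<h(\delta)$ allows us to choose $t$ with
$$\max\{1,M+\tfrac12\}<t<\delta-M-\tfrac12 .$$
Take $\omega=1$. For small $s>0$ we have $\beta t=(1-s)t\ge1$, and $\varphi=t-(1+st)/2$ is close to $t-\frac12$. Hence $\varphi>M$ and (3.13) holds. This proves the claim.

By continuity, the two endpoints have disjoint neighbourhoods in $K$, with union $U$, such that $\inf_Uf>M$ and the projected step with record $M$ sends each point of $U$ to the opposite endpoint. This proves (3.12) for (I).

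For (II), note that $F_r=T_r=P_K$. Take $Ax=x-(0,Y)$ and $\mu=1$, and choose $x_1\in K$ with $f(x_1)=M$. Then $w_n=x_n\in K$ and
$$x_{n+1}=(1-\alpha_n)v_n+\alpha_n(0,Y).$$
If $\alpha_1$ is close to $1$, then $x_2\in U$. Let $\alpha_n=\epsilon/n$ for $n\ge2$, with $\epsilon>0$ small. If $x_n\in U$, the record is still $M$ and $v_n$ is an endpoint, so $x_{n+1}\in U$. Induction gives (3.12).

Finally, let $\delta>2$ and start (1.2) at an endpoint with $m_0=+\infty$. The record is then $\varphi$, and the iterates alternate between the endpoints if (3.13) holds with $M=\varphi$. For any $q$, this is the case when $s=1$, $\omega=0$ and $2t<\delta-2$, and then $\varphi=t/2>0$. For $q=0$, we may instead take $\omega=1$, $1<t<\delta/2$ and $s$ small. Letting $s\to0$ and then $t\to\delta/2$ gives $\varphi\to(\delta-1)/2=h(\delta)$. $\square$

**Remark 3.9** A positive $\delta$ can improve the order of convergence. Let $f(x)=\|x\|^2/2$ on $\mathbb R^2$ and $K=[1,\infty)\times\mathbb R$, and start at $(1,y_1)$ with $y_1\ne0$. Polyak's exact rule produces the points $(1,y_n)$ with
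$$y_{n+1}=\Big(1-\frac{y_n^2}{2(1+y_n^2)}\Big)y_n .$$
Thus $y_n\to0$ and $y_{n+1}^{-2}-y_n^{-2}\to1$, so $f(x_n)-f^*\sim1/(2n)$. By Theorem 3.5, the modified rule converges linearly for every $\delta\in(0,2)$, without knowledge of $f^*$.

**Remark 3.10** Admissible sequences in Theorem 3.6 include $\alpha_n=1/(n+1)$ and $r_n=1$. Unlike the result of [10], the theorem needs no variation conditions and no bound $\lambda_n<2/L$. On the other hand, it requires $G>0$, and it requires $f$, $A$ and $B$ to be defined on all of $H$. The rule (1.3) does not use $L$, $\sigma$ or $G$, although these determine how small $\delta$ must be.

**Remark 3.11** Three points are left open.

1. At $\delta=\delta^*$, Theorem 3.7 gives $m_n\to f^*$, but we make no claim about the iterates.
2. Example (II) uses a particular sequence $\{\alpha_n\}$. It shows that Theorem 3.6 is sharp as stated, but it does not give the threshold for each prescribed sequence.
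3. For (1.2) with $m_0=+\infty$, Theorems 3.5 and 3.8 give the exact threshold $2G^2/L$ when $L/\sigma\le4$. For $q<1/4$, they show only that the threshold lies between $c(q)G^2/L$ and $2G^2/L$.
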